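# Tight Round Complexity for Nonconvex Heavy-Tailed Federated Learning with Shared or Nearly Shared Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many communication rounds nonconvex federated learning needs when gradient noise has only a $p$-th moment, $p\in(1,2]$. The bounds cover all randomized protocols with known problem parameters. They are worst-case over the dimension and tight up to constants depending on $p$.

Suppose that $m$ clients share one $(L_0,L_1)$-smooth objective with initial gap $\Delta$ and noise level $\sigma$, and that each makes $K$ queries per round. Put $N=\Delta(L_0+L_1\varepsilon)/\varepsilon^2$ and $B=(\sigma/\varepsilon)^{p/(p-1)}$. For $N$ above a constant and $e^{-2m^{1/3}}\le\delta\le1/4$, reaching average gradient norm $\varepsilon$ with probability $1-\delta$ takes
$$\Theta\Big(1+\frac Nh+\frac{B(N+\log(1/\delta))}{mK}\Big)$$
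rounds, for an explicit $h=h(m,K,B,p)$. For $p=2$, the better of minibatch and single-client training is optimal at constant confidence. For every $p<2$ this fails: selecting the luckiest client beats both, by a factor of up to order $(\log m)^{(2-p)/p}$. The reason is a sharp bound for mean estimation at *small* success probability.

We also treat clients drawn afresh from a population, under standard smoothness, with $\sigma\ge\varepsilon$ and $\delta=1/4$. For every sufficiently small positive heterogeneity, the tight bound has $\log(2h)$ in place of $h$.

## 1 Introduction

Gradient noise in modern training is often modelled by a bounded $p$-th moment with $p<2$. Clipping attains the optimal sequential rate in this model [22], also with high probability [9, 16]. In federated learning (FL) with $m$ clients, $K$ local queries and $T$ rounds, Yang, Qiu and Liu [20] proved a lower bound of order $(mKT)^{-\frac{p-1}{3p-2}}$ on the gradient norm. An et al. [2] proposed the clipped batch method `FedCBG` to reach this rate with high probability under $(L_0,L_1)$-smoothness, and studied generalization to unseen clients.

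That lower bound counts only samples. The matching analysis assumes that $mK$ is small relative to $T$ [2, Appendix C.1]. Neither says how far local computation can reduce communication, which is the purpose of local steps.

For convex problems with finite variance, Woodworth et al. [18] showed that one of two baselines is optimal up to logarithmic factors in $m$. Either all queries of a round form one minibatch, or one client works alone. The logarithm allows for a client that happens to draw unusually informative samples, and it could be mere slack in the proof. This leaves three questions.

**Q1:** What is the exact round complexity under heavy-tailed noise, with high probability?

**Q2:** Can a protocol use lucky clients to beat both baselines?

**Q3:** Does the benefit of local steps survive when the target is the risk on unseen clients?

### 1.1 Contributions

- **Estimation at small success probability.** From $b$ heavy-tailed samples, the best dimension-free error attainable with probability $e^{-\Theta(j)}$, for $1\le j\le b/2$, is of order $\sigma b^{-(p-1)/p}j^{-(2-p)/(2p)}$ (Theorem 1). Luck improves the rate exactly when $p<2$.

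- **Tight round complexity for a shared objective.** Theorem 2 gives matching bounds for $e^{-2m^{1/3}}\le\delta\le1/4$ and $N$ above a constant. A new algorithm, `FedSel`, selects among local runs instead of averaging them. It beats both baselines when $p<2$ (Corollary 1). The gain is a power of $\log m$, and no protocol gains more.

- **Tight round complexity for unseen clients.** Under standard smoothness, with $\sigma\ge\varepsilon$ and constant confidence, arbitrarily small average heterogeneity reduces the value of a round from $h$ gradient steps to $\log(2h)$ (Theorem 3).

**Table 1:** Rounds at constant confidence, in the notation of (1) and (2). The bound of [20] is shown in its dependence on $\varepsilon,m,K$.

| Result | Clients | Type | Rounds |
|---|---|---|---|
| [20] | general | lower | $NB/(mK)$ |
| Minibatch | shared objective | upper | $N+NB/(mK)$ |
| Single client | shared objective | upper | $1+N(1+B)/K$ |
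| Th. 2 | shared objective | tight | $1+N/h+NB/(mK)$ |
| Th. 3 ($L_1=0$, $\sigma\ge\varepsilon$) | unseen, $0<\zeta\le c\varepsilon/h$ | tight | $1+N/\log(2h)+NB/(mK)$ |

## 2 Related Work

### 2.1 Existing analysis under heavy-tailed noise

Sequential rates for clipped and normalized methods appear in [9, 12, 14, 16, 22]. Heavy-tailed mean estimation at high confidence is studied in [8, 10]. We use the median device of Nemirovski and Yudin [15] and the intersection of confidence sets from [10]. Theorem 1 concerns the opposite end of the confidence scale.

An et al. [2, Lemma 1] bound the variance of an unclipped batch gradient. For $p<2$ that variance can be infinite, so the lemma does not hold as stated, and we do not use it. Our starting point is a valid form of their idea: a rescaled clipped batch is bounded and unbiased *after a change of measure*.

### 2.2 Optimization with intermittent communication

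Our communication model is that of [18]. Patel et al. [17] give nonconvex lower bounds for zero-respecting methods with finite variance. Apart from the sequential and statistical terms, their bounds vanish with the heterogeneity. Recent heavy-tailed results for asynchronous [19] and decentralized [4] methods concern other communication models.

Our hard instances build on the chains of Carmon et al. [6] and the randomly revealed links of Arjevani et al. [3]. Measuring a round by its luckiest client follows [18]. Continuing from the best of many runs goes back at least to [1].

### 2.3 Generalization for nonconvex problems

The meta-distribution model of unseen clients is studied in [2, 11, 21]. Population gradient bounds for specific heavy-tailed methods appear in [7, 13]. Theorem 3 characterizes the communication needed by any protocol.

## 3 Preliminaries

**Problem setting.** In each of $T$ rounds, each of $m$ clients makes $K$ sequential queries. A query of client $i$ at $x$ returns $\nabla f_i(x;\xi)$ for a fresh sample $\xi$. It may depend on a shared random seed, all answers from earlier rounds, and that client's earlier answers in the current round.

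The protocol outputs a finite list of points $x_0,\dots,x_{S-1}$. It *succeeds* if $\frac1S\sum_t\|\nabla F(x_t)\|\le\varepsilon$. We study two settings.

- *Shared objective:* $f_i=F$ for all $i$. The noise distributions may differ.
- *Unseen clients:* $F=\mathbb E_{i\sim\mathcal P}f_i$, and each round uses $m$ fresh independent clients from $\mathcal P$.

**Assumption 1 (Bounded gap).** $F(0)-\inf F\le\Delta$.

**Assumption 2 ($(L_0,L_1)$-smoothness).** For every client and all $\|x-y\|\le1/L_1$,
$$\|\nabla f_i(x)-\nabla f_i(y)\|\le(L_0+L_1\|\nabla f_i(x)\|)\|x-y\|.$$

**Assumption 3 (Heavy-tailed noise).** $\mathbb E\nabla f_i(x;\xi)=\nabla f_i(x)$ and $\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(x)\|^p\le\sigma^p$, where $\sigma>0$ and $p\in(1,2]$.

**Assumption 4 (Heterogeneity, for unseen clients).** $\mathbb E_i\nabla f_i(x)=\nabla F(x)$ and $\mathbb E_i\|\nabla f_i(x)-\nabla F(x)\|^p\le\zeta^p$ for every $x$.

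Let $T^*(\delta)$ be the least $T$ such that, in every dimension, some $T$-round protocol succeeds with probability at least $1-\delta$ on every shared-objective instance. Define $T^*_{\rm pop}$ likewise for unseen clients, with $\delta=1/4$. Protocols know the parameters.

**Notation.** Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $p$. We write $\|X\|_w=(\mathbb E\|X\|^w)^{1/w}$, $q=p/(p-1)\ge2$, and
$$N=\frac{\Delta(L_0+L_1\varepsilon)}{\varepsilon^2},\qquad B=\Big(\frac\sigma\varepsilon\Big)^q,\qquad \kappa=\frac KB,\qquad n=\min\{K,\,1+\log m\},\tag{1}$$
$$h_*=\kappa^{2/q}n^{1-2/q},\qquad h=\min\big\{K,\ \max\{1,\kappa,h_*\}\big\}.\tag{2}$$
Here $N$ counts exact gradient steps, and $B$ is the sample cost of one accurate gradient. The terms $1$, $\kappa$ and $h_*$ are the steps per round obtained by a minibatch, by one client and by the luckiest client.

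## 4 Tight Low-probability Bounds in the Centralized Setting

To answer Q2, we first ask how well one client can estimate one gradient if it only has to succeed rarely.

**Algorithm 1** Rescaled clipped batch estimator

*Input:* $b$ samples and an integer $1\le j\le b/2$.

1. Set $b_0=\lfloor b/(j+1)\rfloor$ and $\lambda=2\sigma b_0^{-1/q}$.
2. Form the means $Y_0,\dots,Y_j$ of disjoint batches of size $b_0$.
3. Draw $a$ uniformly from $[1,5]$.

*Output:* $\displaystyle\hat\mu=Y_0+\frac aj\sum_{i=1}^j\frac{Y_i-Y_0}{\max\{1,\|Y_i-Y_0\|/\lambda\}}$.

**Theorem 1.** *Consider $b$ i.i.d. samples in $\mathbb R^d$ with mean $\mu$ and $\mathbb E\|X-\mu\|^p\le\sigma^p$. For an integer $1\le j\le b/2$, put $\nu=\sigma b^{-1/q}j^{1/q-1/2}$.*

*(a) For a constant $C_*=C_*(p)$, Algorithm 1 satisfies*
$$\Pr(\|\hat\mu-\mu\|\le36\nu)\ge e^{-C_*j},\qquad \mathbb E\|\hat\mu-\mu\|\le24\nu\sqrt j.$$

*(b) If $d\ge Cj$, then for every estimator some such distribution has $\Pr(\|\hat\mu-\mu\|\le c\nu)\le e^{-j}$.*

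*Proof sketch.* Clipping divides a batch by a factor $W\ge1$. Reweighting the sampling law by $W/\mathbb EW$ cancels this division, so under the new law the clipped batch is bounded and unbiased up to a scalar. The estimator guesses that scalar. The moment assumption bounds the cost of the reweighting by a constant per batch. Appendix B gives the proof.

## 5 The Proposed `FedSel` Algorithm for the Federated Setting

### 5.1 Federated selection algorithm

All our protocols start at $x_0=0$ and use the clipped update
$$x_{t+1}=x_t-\eta\,\frac{g_t}{\max\{\|g_t\|,\varepsilon\}},\qquad \eta=\frac{\varepsilon}{4(L_0+L_1\varepsilon)}.\tag{3}$$
They differ only in how they obtain $g_t$. Write $e_t=\|g_t-\nabla F(x_t)\|$.

**Lemma 1.** *Under Assumptions 1 and 2 for $F$, if $S\ge16N$ and $\bar e:=\frac1S\sum_{t<S}e_t\le\varepsilon/8$, then the list $x_0,\dots,x_{S-1}$ succeeds.*

**Algorithm 2** `FedSel`

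Repeat the following two-round phase $\lceil16N/H\rceil$ times.

1. *Propose.* Each of $M$ clients runs $H$ steps of (3) from the current point. It computes each $g_t$ from $\lfloor K/H\rfloor$ samples, by Algorithm 1 or by a plain mean, and reports all pairs $(x_t,g_t)$.
2. *Verify.* Each run is assigned several disjoint panels of clients. A panel averages fresh gradients at each reported point to get $\bar g_t$, and scores the run by $\frac1H\sum_t\|g_t-\bar g_t\|$.
3. *Select.* The server keeps the run with the least median score and continues from its endpoint.

*Output:* the points $x_t$ of the kept runs.

Call $\mathcal E=\frac1H\sum_{t<H}e_t$ the error of a run, and fix $\varepsilon_1=\varepsilon/1100$.

**Lemma 2 (Selection).** *Let $w\ge1$ be an integer, $\alpha\in(0,1]$ and $\Lambda\ge1$. Suppose that:*

- *from every starting point, different clients' runs are independent, with $\Pr(\mathcal E\le\varepsilon_1)\ge\alpha$ and $\mathbb E\mathcal E\le\Lambda\varepsilon_1$;*
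- *at any $H$ given points, different clients can produce in one round independent unbiased estimates of $\nabla F$, each with $L^p$ error at most $\Lambda\varepsilon_1$.*

*If $m\ge Cw^2\alpha^{-2}\Lambda^{q+2}$, then `FedSel` with suitable $M$ and panels has $\Pr(\bar e>\varepsilon/8)\le e^{-w}$.*

### 5.2 Tight round complexity

The next theorem answers Q1.

**Theorem 2.** *Consider a shared objective under Assumptions 1–3. If $N\ge C$ and $e^{-2m^{1/3}}\le\delta\le1/4$, then*
$$T^*(\delta)\asymp1+\frac Nh+\frac{B\,(N+\log(1/\delta))}{mK}.$$

`FedSel` attains the bound when $m$ and $h$ exceed constants. Otherwise a single client or a robust minibatch does.

For $p=2$ we have $h_*=\kappa$. The better of the two baselines is then optimal at constant confidence, with no logarithmic loss. For $p<2$ the answer to Q2 is yes.

**Corollary 1.** *Let $p<2$, $\delta=1/4$, $B=K\ge1+\log m$ and $N\ge\max\{C,1+\log m\}$. Then*
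$$T^*(1/4)\asymp \frac{N}{(1+\log m)^{(2-p)/p}}.$$
*Every protocol that uses only one client, or that fixes all queries of a round at the start of that round, needs $\Omega(N)$ rounds.*

*Proof.* Here $\kappa=1$ and $h=(1+\log m)^{(2-p)/p}\le\min\{m,N\}$, which gives the first claim. For the second, apply Theorem 2 with $(m,K)$ replaced by $(1,K)$ and by $(mK,1)$. ∎

#### 5.2.1 Challenges and techniques for our analysis

**Spending luck evenly.** Among $m$ clients, an event of probability $e^{-cn}$ is likely to occur. Dividing this budget among $H$ steps gives $j\asymp n/H$ and $b\asymp K/H$ in Theorem 1. The error per step is then of order $\varepsilon\sqrt{H/h_*}$, which permits $H\asymp h_*$.

**Limiting luck.** In the usual hard instance one informative sample reveals a link, which overstates what a lucky client can do. We make informative samples both rare and blurred by high-dimensional Gaussian noise. A client can be lucky in the number it receives. The chance that too few of them reveal a link vanishes as the dimension grows.

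### 5.3 Generalization bound for unseen clients

The next theorem answers Q3.

**Theorem 3.** *Consider unseen clients under Assumptions 1–4, with $L_1=0$, $\sigma\ge\varepsilon$ and $N\ge C$. For every $0<\zeta\le c\varepsilon/h$,*
$$T^*_{\rm pop}\asymp1+\frac N{\log(2h)}+\frac{NB}{mK}.$$

The bound does not improve as $\zeta\downarrow0$, so the dimension-free complexity is discontinuous at $\zeta=0$. For large $K$, the saving from local work falls from $K/B$ to $\log(K/B)$. The dimension of the hard instance grows as $\zeta$ decreases.

*Proof sketch.* We give each client a loss that almost agrees with $F$ at every fixed point, but that doubles errors in a private subspace at each link. The client's own gradient noise creates an error of order $h^{-1/2}$ there. After $O(\log(2h))$ links the client has lost the population's descent path. Conversely, smoothness prevents errors from growing faster than geometrically. Appendices C.3 and C.4 give the proof.

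## 6 Conclusions and Future Work

For a shared objective, heavy tails make selection among clients provably useful, and (2) gives its exact value. For unseen clients with arbitrarily small positive heterogeneity, only the logarithm of the local speedup remains. Our constants are large, so these results concern complexity and do not establish a practical speedup. Smaller $\delta$, fixed dimension, unknown $p$, and Theorem 3 with $L_1>0$ are not covered.

# Appendix

Section A collects tools. Section B proves Theorem 1. Section C proves the federated results.

## A Useful Lemmas

**Lemma 3.** *If $X_1,\dots,X_b$ are independent and centered with $\|X_i\|_p\le\sigma$, then $\|\frac1b\sum_iX_i\|_p\le2\sigma b^{-1/q}$.*

*Proof.* Symmetrize with random signs and apply Jensen's inequality to the signs. This gives $\mathbb E\|\sum_iX_i\|^p\le2^p\,\mathbb E(\sum_i\|X_i\|^2)^{p/2}\le2^pb\sigma^p$. ∎

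We also use two elementary facts. The first is a union bound, and the second follows by integrating the tail.

**(F1)** Among $J$ independent events of probability at most $a\le1$, at least half occur with probability at most $(4a)^{J/2}$.

**(F2)** If $X\ge0$, $w\ge1$ and $\Pr(X>at)\le t^{-2w}$ for all $t\ge1$, then $\|X\|_w\le2a$.

Fix $\rho\in(0,1]$ and an integer $k\ge1$. An *observation* of a unit vector $\theta\in\mathbb R^d$ is
$$\hat\theta=\frac\omega\rho\big(\theta+64\sqrt{k-1}\,Z\big),\qquad\omega\sim{\rm Bernoulli}(\rho),\quad Z\sim\mathcal N(0,I/d),$$
with $\omega$ and $Z$ independent. It is *informative* if $\omega=1$. We have
$$\mathbb E\hat\theta=\theta,\qquad\|\hat\theta-\theta\|_p\le66\rho^{-1/q}\sqrt k,\tag{4}$$
and $\hat\theta=\theta$ when $\rho=k=1$.

**Lemma 4.** *Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$. Let $y$, with $\|y\|\le1$, be a function of at most $k-1$ informative observations of $\theta$ and of independent randomness. Then $\Pr(\langle\theta,y\rangle\ge1/32)\le e^{-d/8192}$.*

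*Proof.* If $y$ is independent of $\theta$, the cap bound $\Pr(\langle\theta,y\rangle\ge t)\le e^{-dt^2/2}$ [5] gives $e^{-d/2048}$. This covers $k=1$.

For $k>1$, compare with the law under which $\theta$ is deleted from each observation. Under that law the Gaussian likelihood ratio has second moment at most $e^{d/4096}$. By Cauchy–Schwarz, the probability is at most $(e^{-d/2048}e^{d/4096})^{1/2}$. ∎

## B Centralized Setting

**Proof of Theorem 1(a).** Since $b_0\ge b/(4j)$, we have $\lambda\le4\nu\sqrt j$. Lemma 3 gives $\|Y_i-\mu\|_p\le\lambda$. Each clipped vector has norm at most $\lambda$, so $\mathbb E\|\hat\mu-\mu\|\le6\lambda\le24\nu\sqrt j$.

With probability at least $1/2$, $\|Y_0-\mu\|\le2\lambda$. Condition on such a $Y_0$, and put
$$W_i=\max\{1,\|Y_i-Y_0\|/\lambda\},\qquad V_i=(Y_i-Y_0)/W_i,\qquad a_*=\mathbb EW_i.$$
Then $\|W_i\|_p\le4$ and $a_*\in[1,4]$.

Let $Q$ have density $\prod_{i=1}^j(W_i/a_*)$. Under $Q$ the vectors $a_*V_i$ are independent, have norm at most $4\lambda$, and have mean
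$$\mathbb E_Q[a_*V_i]=\mathbb E[W_iV_i]=\mu-Y_0.$$
By Chebyshev's inequality, the event
$$\mathcal A=\Big\{\Big\|Y_0+\frac{a_*}j\sum_iV_i-\mu\Big\|\le\frac{8\lambda}{\sqrt j}\Big\}$$
has $Q(\mathcal A)\ge3/4$. The density has $L^p$ norm at most $4^j$, so Hölder's inequality gives $\Pr(\mathcal A)\ge(3/4)^q4^{-qj}$.

Independently, $a\in[a_*,a_*+j^{-1/2}]$ with probability $1/(4\sqrt j)$. When all three events occur, the error is at most $9\lambda/\sqrt j\le36\nu$. Their joint probability is at least $e^{-C_*j}$. ∎

**Proof of Theorem 1(b).** Take $\rho=j/b$, $k=4j+1$ and $\theta$ uniform. Let the samples be $a\hat\theta$, where $a=\sigma\rho^{1/q}/(66\sqrt k)\ge c\nu$. By (4), the moment condition holds.

The probability of more than $4j$ informative samples is at most $e^{(e-1)j-4j}\le e^{-2j}$. If $\|\hat\mu-a\theta\|\le a/2$, then $\langle\theta,\hat\mu/\|\hat\mu\|\rangle\ge1/3$. By Lemma 4, this has probability at most $e^{-2j}+e^{-d/8192}$, which is at most $e^{-j}$ for $d\ge16384j$. Some fixed $\theta$ satisfies the same bound. ∎

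## C Federated Setting

### C.1 High-probability optimization upper bound

**Proof of Lemma 1.** Put $G_t=\|\nabla F(x_t)\|$. For every $g$, we have $\|g\|^2/\max\{\|g\|,\varepsilon\}\ge\|g\|-\varepsilon/4$. Also $L_0\eta\le\varepsilon/4$ and $L_1\eta\le1/4$. Integrating Assumption 2 along the step gives
$$F(x_{t+1})\le F(x_t)-\eta\Big(G_t-2e_t-\frac\varepsilon4\Big)+\frac\eta8(\varepsilon+G_t).$$
Sum over $t$ and use $\Delta/\eta=4N\varepsilon$. Then
$$\frac78\cdot\frac1S\sum_tG_t\le\frac{4N\varepsilon}S+2\bar e+\frac{3\varepsilon}8\le\frac{7\varepsilon}8.\qquad∎$$

**Proof of Lemma 2.** Condition on the start of a phase. Use $2w$ groups of $M_0=1+\lceil\alpha^{-1}\log\Lambda\rceil$ runs, so that $M=2wM_0$.

The least error in a group is at most $\varepsilon_1+\mathcal E_1\mathbb 1\{\text{all other errors exceed }\varepsilon_1\}$. Its mean is therefore at most $\varepsilon_1+\Lambda\varepsilon_1(1-\alpha)^{M_0-1}\le2\varepsilon_1$. Markov's inequality, independence of the groups and (F2) give $\|\min_i\mathcal E_i\|_w\le4\varepsilon_1$.

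Put $w'=w+\lceil\log M\rceil$. Give each run $4w'$ panels of $\lceil(2\Lambda)^q\rceil$ clients. This uses at most $Cw^2\alpha^{-2}\Lambda^{q+2}$ clients in total.

Condition on the runs. By Lemma 3, a panel's score differs from $\mathcal E_i$ by at most $\varepsilon_1$ in mean absolute value. Let $D_i$ be the absolute error of the median score. By (F1), $\Pr(D_i>4\varepsilon_1t)\le t^{-2w'}$ for $t\ge1$. Hence
$$\|\max_iD_i\|_w\le M^{1/w'}\max_i\|D_i\|_{w'}\le8e\varepsilon_1.$$

The selected error is at most $\min_i\mathcal E_i+2\max_iD_i$, so its $L^w$ norm is at most $48\varepsilon_1$. Minkowski's inequality over the phases gives $\|\bar e\|_w\le48\varepsilon_1$. Since $48e\varepsilon_1\le\varepsilon/8$, Markov's inequality completes the proof. ∎

**Parameters of a lucky run.** Fix $c_0=\min\{1/4,1/(12C_*)\}$. For $1\le H\le c_0n$, run Algorithm 1 with $b=\lfloor K/H\rfloor$ and $j=\lfloor c_0n/H\rfloor$. Then $1\le j\le b/2$, $b\ge K/(2H)$ and $j\ge c_0n/(2H)$. Consequently
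$$\bar\nu:=36\nu\le C\varepsilon\sqrt{H/h_*}.\tag{5}$$
Applying Theorem 1(a) conditionally at each step gives the following properties, with errors measured against $\nabla f_i(x_t)$.

**(R1)** All $H$ errors are at most $\bar\nu$ with probability at least $e^{-C_*jH}\ge(em)^{-1/12}$.

**(R2)** Each error has mean at most $\bar\nu\sqrt n$. By Lemma 3, a plain mean of $b$ samples also has $L^p$ error at most $\bar\nu\sqrt n$.

Fix a large constant $m_0$. For $m\ge m_0$, the size condition of Lemma 2 holds whenever
$$w\le3m^{1/3},\qquad\alpha\ge\tfrac12(em)^{-1/12},\qquad\Lambda\le\sqrt n.\tag{6}$$

**Proof of the upper bound in Theorem 2.** By Lemma 1, it suffices to ensure $\bar e\le\varepsilon/8$ with probability $1-\delta$. Put $w=\lceil\log(2/\delta)\rceil$, which is at most $3m^{1/3}$ when $m\ge m_0$. Let $h_0$ be a large constant.

*Case 1: $m<m_0$.* Here $\delta$ is bounded below by a constant. One client takes $\lceil16N\rceil$ steps with plain means of $C(1+B)$ samples, so that $\mathbb E\bar e\le\delta\varepsilon/8$. This needs $O(1+N/K+NB/K)$ rounds. That is within the claimed bound, because $h\le K$ and $m<m_0$.

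*Case 2: $m\ge m_0$, $h\ge h_0$ and $\kappa\ge n$.* Here $h=\min\{K,\kappa\}$. Use `FedSel` with plain means and $H=\lfloor K/\lceil(4\sigma/\varepsilon_1)^q\rceil\rfloor\ge ch$. By Lemma 3, Lemma 2 applies with $\alpha=1/2$ and $\Lambda=1$. The number of rounds is $O(1+N/h)$.

*Case 3: $m\ge m_0$, $h\ge h_0$ and $\kappa<n$.* Here $h=h_*\le n$. Take $H=\lfloor ch\rfloor$, with $c\le c_0$ small enough that (5) gives $\bar\nu\le\varepsilon_1$. By (R1), (R2) and (6), Lemma 2 applies with $\Lambda=\sqrt n$. Again $O(1+N/h)$ rounds suffice.

*Case 4: $m\ge m_0$ and $h<h_0$.* Take $S=\lceil16N\rceil$ steps. At each step collect
$$b=\max\{m,\lceil C_1B(1+w/N)\rceil\}$$
gradients at the current point, where $C_1$ is a large constant. This takes $O(N+B(N+w)/(mK))$ rounds in total. It remains to define $g_t$. Write $\mu$ for the true gradient.

For each $J\le b$, form $J$ disjoint batch means of size $\lfloor b/J\rfloor$. Their $L^p$ errors are at most $\lambda_J=4\sigma(J/b)^{1/q}$. Let $\mathcal C_J$ be the set of points within $40\lambda_J$ of more than half of them. Its diameter is at most $80\lambda_J$, and (F1) gives $\Pr(\mu\notin\mathcal C_J)\le e^{-J}$.

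Choose $g_t\in\bigcap_{i=J}^b\mathcal C_i$, for the least $J$ that makes this set nonempty. If $\mathcal C_b$ is empty, use the center of a smallest ball containing more than half of the samples.

Let $Z\le b+1$ be least such that $\mu\in\mathcal C_i$ for all $Z\le i\le b$. Then $\Pr(Z>J)\le2e^{-J}$, and $e_t\le80\lambda_Z$ when $Z\le b$.

Let $\varrho$ be the least radius of a ball around $\mu$ that contains more than half of the samples. If $Z=b+1$, then $\varrho>160\sigma$. In that case $e_t\le2\varrho$, because any two majorities intersect. Thus
$$e_t\le320\sigma(Z/b)^{1/q}+O,\qquad O:=2\varrho\,\mathbb 1\{\varrho>160\sigma\}.$$

By (F1), $\Pr(\varrho>160\sigma u)\le(40u)^{-b/2}$ for $u\ge1$. Since $b\ge4w$ and $w\le3b^{1/3}$, integration gives
$$\|O\|_w\le640\sigma e^{-b/w}\le C\sigma b^{-1/q}.$$

These bounds hold conditionally at every step. Since $\mathbb Ee^{Z/2}\le C$, the values of $Z$ sum to at most $C(S+w)$ with probability $1-e^{-w}$. By Minkowski's and Markov's inequalities, the values of $O$ average at most $C\sigma b^{-1/q}$ with probability $1-e^{-w}$. On both events, concavity gives
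$$\bar e\le C\sigma\big((1+w/S)/b\big)^{1/q}\le\varepsilon/8.\qquad∎$$

### C.2 High-probability optimization lower bound

**The chain.** Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Define $\chi$ by $\chi(0)=0$ and $\chi'(a)=\min\{1,\max\{0,a\}\}$.

For $y\in\mathbb R^D$, put $[y]=\sqrt{1+\|y\|^2}$ and $\varphi(y)=y/[y]$. The Jacobian $\mathsf J(y)$ of $\varphi$ is symmetric and $C$-Lipschitz. Its eigenvalue is $[y]^{-3}$ along $y$ and $[y]^{-1}$ orthogonally to $y$.

Let $u_1,\dots,u_{N_0}$ be unit vectors in $\mathbb R^D$. For $x=(x^1,\dots,x^{N_0})$, put $s_0=1$ and $s_t=\langle u_t,\varphi(x^t)\rangle$. Define
$$G_0(x)=\sum_t\chi(\|x^t\|-1)-\sum_t\Psi(s_{t-1})(2+s_t),$$
$$G(x)=G_0(x)-A\,\chi\big(\langle u_{N_0},x^{N_0}\rangle-[x^{N_0}]/8\big),$$
where $A$ is a large absolute constant. We call $\Psi(s_{t-1})(2+s_t)$ *link* $t$.

Each summand involves at most two adjacent blocks and has a bounded Lipschitz gradient. Each block occurs in at most four summands. Hence $\nabla G_0$ and $\nabla G$ are $C$-Lipschitz, and $\|\nabla G\|\le C\sqrt{N_0}$. Also $G_0(0)\le0$, $G_0\ge-3N_0$, and $G=G_0$ wherever $s_{N_0}\le1/8$.

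**Lemma 5.** *$\|\nabla G\|\ge c$ everywhere, and $\|\nabla G_0\|\ge c$ wherever $s_{N_0}<1/4$.*

*Proof.* With $y=x^t$ and $u=u_t$, the gradient in block $t$ is
$$\nabla_tG=-a\,\mathsf J(y)u-\beta\big(u-\varphi(y)/8\big)+\chi'(\|y\|-1)\,y/\|y\|.$$
Here $\Psi(s_{t-1})\le a\le C_2$ for an absolute constant $C_2\ge1$. The coefficient $\beta$ is $A\chi'([y](s_t-1/8))$ for $t=N_0$, and zero otherwise.

If $s_{N_0}\ge1/4$, then $\beta\ge A/8$ in the last block. Its gradient has norm at least $7A/64-C_2-1\ge1$.

Otherwise take the first $t$ with $s_t<1/4$, so that $a\ge1$. If $\|y\|\le1$, then $\langle\nabla_tG,u\rangle\le-2^{-3/2}$. If $\|y\|>1$, there are two cases.

- If $s_t\ge0$, the cosine between $u$ and $y$ lies in $[0,1/2)$. The component of $\nabla_tG$ orthogonal to $y$ then has norm at least $([y]^{-1}+\beta)/2$.
- If $s_t<0$, then $\beta=0$ and the two remaining terms have nonnegative inner product. So $\|\nabla_tG\|\ge[y]^{-3}$.

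These bounds suffice unless $[y]>4C_2$ and $\beta<1/4$. In that case $\|\nabla_tG\|\ge1-1/4-9/32$. The same argument with $\beta=0$ applies to $G_0$. ∎

**The objective.** Let $\Phi(a)=a$ for $a\ge-3N_0$, and $\Phi(a)=-4N_0+N_0e^{(a+3N_0)/N_0}$ otherwise. Put $F_0=\Phi\circ G$. Its initial gap is at most $4N_0$, and $F_0=G_0$ wherever $s_{N_0}\le1/8$.

We have $0\le\Phi''\le\Phi'/N_0$. By Lemma 5, the local Lipschitz constant of $\nabla F_0$ is therefore at most
$$C\Phi'(G)\le C'\min\{1,\|\nabla F_0\|\}.$$

Now set $F(x)=a_0\varepsilon R\,F_0(x/R)$, with $R=C_3\varepsilon/(L_0+L_1\varepsilon)$. Choose $a_0$ so that $\|\nabla F\|\ge4\varepsilon$ wherever $s_{N_0}\le1/8$. For $C_3$ large, the local Lipschitz constant of $\nabla F$ is at most $(L_0+L_1\|\nabla F\|)/2$. Grönwall's inequality and $e^{z/2}-1\le z$ on $[0,1]$ then give Assumption 2.

Assumption 1 holds with $N_0=\lfloor cN\rfloor\ge1$. We describe the rest in unscaled coordinates.

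**The oracle.** A sample consists of observations $\hat u_t$ of all the $u_t$, with one common $\omega$ and independent Gaussians. Its loss is
$$f_0(x;\xi)=F_0(x)-\sum_t\Gamma_t(x)\langle\hat u_t-u_t,\varphi(x^t)\rangle,\qquad\Gamma_t=\Psi(s_{t-1})\prod_{i\ge t}\big(1-\Psi(2s_i)\big).$$

At each $x$, at most one $\Gamma_t$ is nonzero. The others have zero gradient there, since they are nonnegative.

Moreover $\|\nabla\Gamma_t\|\le C$. Indeed $\Psi'^2\le C\Psi$, and $\sum_ia_i\prod_{l\ne i}(1-a_l)\le1$ for any $a_i\in[0,1]$.

By (4), the scaled oracle is unbiased, and its $L^p$ noise is at most
$$A_1\varepsilon\rho^{-1/q}\sqrt k\tag{7}$$
for a constant $A_1\ge1$. The noise is zero when $\rho=k=1$.

Let $I_{i,r}$ count the informative samples of client $i$ in round $r$. Define
$$P_0=0,\qquad P_r=P_{r-1}+\max_i\lceil I_{i,r}/k\rceil.$$

**Lemma 6.** *If the noise is at most $\sigma$ and $T=T^*(\delta)$, then $\Pr(P_T<N_0)\le\delta$.*

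*Proof.* Draw the $u_t$ independently and uniformly. Condition on the seed and on all variables $\omega$, and suppose that $P_T<N_0$.

Assign a query in round $r$ the *level* $l=P_{r-1}+\lfloor I/k\rfloor$, where $I$ counts that client's earlier informative samples in the round. Under the conditioning, levels are deterministic.

On the open set where $s_t<1/16$ for all $t>l$, the sample loss equals
$$\sum_t\chi(\|x^t\|-1)-\sum_{t\le l}\Big[\Psi(s_{t-1})(2+s_t)+\Gamma_t^{(l)}\langle\hat u_t-u_t,\varphi(x^t)\rangle\Big]-\Psi(s_l)\big(2+\langle\hat u_{l+1},\varphi(x^{l+1})\rangle\big).\tag{8}$$
Here $\Gamma_t^{(l)}$ keeps only the factors with $i\le l$ in its product. Expression (8) involves only $u_1,\dots,u_l$ and $\hat u_1,\dots,\hat u_{l+1}$.

Consider an auxiliary run in which every query is answered with the gradient of (8) at its level. An uninformative answer does not involve $u_{l+1}$. For an informative answer in round $r$,
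$$l+1=P_{r-1}+\lceil(I+1)/k\rceil\le P_r.$$
Hence the first $r$ rounds involve only $u_1,\dots,u_{P_r}$.

It follows that a query at level $l$ depends on $(u_t)_{t>l}$ only through at most $k-1$ informative observations of $u_{l+1}$. By Lemma 4, it has $s_t<1/16$ for all $t>l$, except with probability $N_0e^{-D/8192}$. If this holds for all $mKT$ queries, then by induction the real and auxiliary runs coincide.

The auxiliary output is independent of $u_{N_0}$. The expected fraction of its points with $s_{N_0}\ge1/32$ is therefore at most $e^{-D/8192}$. Except with twice that probability, at least half of its points have gradient norm at least $4\varepsilon$, and the protocol fails.

Thus some fixed $(u_t)$ gives failure probability at least $\Pr(P_T<N_0)-(mKTN_0+2)e^{-D/8192}$. Let $D\to\infty$. ∎

**Proof of the lower bound in Theorem 2.** For every admissible $(\rho,k)$, Lemma 6 gives
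$$T\ge1,\qquad\mathbb EP_T\ge3N_0/4,\qquad(1-\rho)^{mKT}\le\delta.\tag{9}$$

*The statistical term.* Suppose that $B\ge2A_1^q$. Take $k=1$ and $\rho=A_1^q/B\le1/2$, which is admissible by (7). Since $\mathbb EP_T\le mKT\rho$, (9) yields $mKT\gtrsim B(N+\log(1/\delta))$.

If $B<2A_1^q$, the statistical term is $O(N/K+1)$. It is then covered by the other two terms.

*The communication term.* If $B<A_1^q$, take $\rho=k=1$. Then $P_T=KT$ and $h\gtrsim K$, so $T\gtrsim N/h$.

Otherwise take
$$\rho=\max\{n/K,\ A_1^q/B\},\qquad k=\lfloor(B\rho)^{2/q}/A_1^2\rfloor\ge1.$$
This is admissible by (7). The binomial moment generating function and $K\rho\ge n$ give
$$\mathbb E\max_iI_{i,r}\le\min\{K,\ \log m+(e-1)K\rho\}\le3K\rho.\tag{10}$$
Therefore
$$\frac{\mathbb EP_T}T\le1+\frac{3K\rho}k\lesssim1+\kappa^{2/q}(K\rho)^{1-2/q}\lesssim\max\{1,h_*,\kappa\}=h.$$
The last equality holds because $B\ge1$. Now (9) gives $T\gtrsim N/h$. ∎

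### C.3 Generalization upper bound

Since $\sigma\ge\varepsilon$, we have $h=\max\{1,\kappa,h_*\}\le K$. Also $F$ is $L_0$-smooth, so Lemma 1 applies. Let $h_1$ be a large constant.

If $h\le h_1$, use plain minibatches of $\lceil CB\rceil$ samples. Lemma 3, conditional on the clients, gives $\mathbb Ee_t\le\varepsilon/64+\zeta\le\varepsilon/32$. By Markov's inequality, the protocol succeeds with probability $3/4$ in $O(N+NB/(mK))$ rounds.

Now let $h>h_1$ and $H=\lfloor(\log h)/(4q)\rfloor$. Compare a client's run $(x_t)$ with the run $(y_t)$ of (3) that starts at the same point and uses exact gradients of $F$. Put
$$\nu_t=\|g_t-\nabla f_i(x_t)\|,\qquad\zeta_t=\|\nabla f_i(y_t)-\nabla F(y_t)\|,\qquad d_t=L_0\|x_t-y_t\|.$$
The points $y_t$ do not depend on the fresh client, so $\mathbb E\zeta_t\le\zeta$.

The map $g\mapsto g/\max\{\|g\|,\varepsilon\}$ is $1/\varepsilon$-Lipschitz. Hence
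$$d_{t+1}\le d_t+\tfrac14(\nu_t+d_t+\zeta_t),\qquad e_t\le\nu_t+2d_t+\zeta_t.$$
It follows that
$$\mathcal E\le2^H\sum_{t<H}(\nu_t+\zeta_t),\qquad 2^H\le h^{1/(4q)}.\tag{11}$$

*If $\kappa\ge\sqrt h$,* use one client per round, with plain means. Then $\mathbb E\nu_t\le C\varepsilon(H/\kappa)^{1/q}$. By (11), $\mathbb E\mathcal E\le C\varepsilon H^2h^{-1/(4q)}\le\varepsilon/32$, and Markov's inequality applies.

*If $\kappa<\sqrt h$,* then $h=h_*>\kappa$. This forces $h\le n$, so $m\ge m_0$ and $H\le c_0n$. Use `FedSel` with the lucky runs of Appendix C.1. By (5), $2^HH(\bar\nu+2\zeta)\le\varepsilon_1$.

With probability at least $1/2$, the client satisfies $\sum_t\zeta_t\le2H\zeta$. Property (R1) holds conditionally on the client. So (11) gives $\Pr(\mathcal E\le\varepsilon_1)\ge\frac12(em)^{-1/12}$. By (R2) and (11), $\mathbb E\mathcal E\le\varepsilon_1\sqrt n$.

A fresh verifier's batch mean is unbiased for $\nabla F$, with $L^p$ error at most $\bar\nu\sqrt n+\zeta\le\varepsilon_1\sqrt n$. By (6), Lemma 2 applies with $w=2$.

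Both cases use $O(1+N/\log(2h))$ rounds and fail with probability at most $1/4$. ∎

### C.4 Generalization lower bound

Identical clients satisfy Assumption 4, so Appendix C.2 gives $T^*_{\rm pop}\gtrsim1+NB/(mK)$. It remains to prove the term $N/\log(2h)$.

**The population.** Divide the chain $G_0$ into $J$ segments of length $\ell$, so that $N_0=J\ell$. For $t$ in segment $j$, put $\tau_t=64\cdot2^{t-j\ell}$ and
$$v_t(\theta)=\frac{(1,\tau_t\theta)}{\sqrt{1+\tau_t^2}}\in\mathbb R^{1+d_0}.$$
Let $\mathsf M={\rm diag}(1,2,\dots,2)$. Within a segment, $\mathsf Mv_{t-1}(\theta)$ is a positive multiple of $v_t(\theta)$.

A random client has independent uniform unit vectors $\theta_1,\dots,\theta_J\in\mathbb R^{d_0}$. For each $t$ in segment $j$, it also has a $D\times(1+d_0)$ matrix $V_t$ with orthonormal columns. These matrices are independent and uniform subject to $V_tv_t(\theta_j)=u_t$.

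Put $z_t=V_t^\top\varphi(x^t)$. For every fixed $x$ and $(u_t)$,
$$z_t=s_tv_t(\theta_j)+z_t^\perp,\qquad z_t^\perp\perp v_t(\theta_j),\qquad\mathbb E\|z_t^\perp\|^2\le\frac{d_0}{D-1}.\tag{12}$$

The client's loss $g_i$ is obtained from $G_0$ as follows. Keep the first link of each segment. Replace every other link $t$ by $\mathcal L(z_{t-1},z_t)$, where
$$\mathcal L(z,z')=\Psi(\|z\|)\,\Psi(200z_{(1)})\Big(2+\frac{\langle z',\mathsf Mz\rangle}{\|\mathsf Mz\|}\Big).$$
Here $z_{(1)}$ is the first coordinate of $z$, and $\mathcal L=0$ near $z=0$. This function does not involve $\theta_j$.

On the product of unit balls, $\mathcal L$ takes values in $[0,3]$, and its first two derivatives are bounded by an absolute constant. Hence $\nabla g_i$ is $C$-Lipschitz, $g_i(0)\le0$ and $g_i\ge-3N_0$.

**Small heterogeneity.** Abbreviate $v_t=v_t(\theta_j)$. We claim that at $(z,z')=(sv_{t-1},s'v_t)$, the function $\mathcal L$ has the same gradient as the true link $\Psi(\langle v_{t-1},z\rangle)(2+\langle v_t,z'\rangle)$.

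If $s<1/8$, both vanish nearby. If $s\ge1/8$, then $z_{(1)}\ge1/264$, so the second factor of $\mathcal L$ equals $1$ nearby. In that case $\nabla\|z\|=v_{t-1}$ and $\mathsf Mz/\|\mathsf Mz\|=v_t$. The derivative of this unit vector is orthogonal to $v_t$, and hence to $z'$. This proves the claim.

By (12) and smoothness,
$$\sup_x\mathbb E_i\|\nabla g_i(x)-\nabla G_0(x)\|^2\le CN_0d_0/(D-1).$$

Scale the $g_i$ as in Appendix C.2, with $J=\lfloor cN/\ell\rfloor$, and let $F$ be their mean. For $D$ large, Assumptions 1, 2 and 4 hold. By Lemma 5, $\|\nabla F\|\ge3\varepsilon$ wherever $s_{N_0}<1/4$.

**The oracle.** Let $t_j=(j-1)\ell+1$. A sample consists of observations $\hat\theta_j$, with a common $\omega$ and independent Gaussians. Its loss is
$$g_i(x)-\sum_j\Psi(s_{(j-1)\ell})\prod_{j'\ge j}\big(1-\Psi(2s_{j'\ell})\big)\,\big\langle v_{t_j}(\hat\theta_j)-v_{t_j}(\theta_j),\,z_{t_j}\big\rangle.$$
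This is unbiased, because $v_t$ is affine.

Take $\rho=n/K$ and $k=\lceil n\rceil$. As for (7), the scaled noise is at most
$$C\varepsilon2^{-\ell}\rho^{-1/q}\sqrt k\le C'\sigma2^{-\ell}\sqrt{h_*}.$$
This is at most $\sigma$ for $\ell=\lceil C\log(2h)\rceil$. We may assume $J\ge1$, since otherwise $T\ge1$ proves the claim.

**Progress.** Draw the $u_t$ independently and uniformly. Count progress in segments by
$$P_0=0,\qquad P_r=P_{r-1}+1+\max_i\lfloor I_{i,r}/k\rfloor.$$
Condition on the seed and the variables $\omega$, and suppose that $P_T<J$. As before, give a query the level $l=P_{r-1}+\lfloor I/k\rfloor$.

Consider the open set
$$s_{(l+1)\ell}<1/16,\qquad\|z_t\|<1/16\ \text{ for all }t>(l+1)\ell.\tag{13}$$
On this set, all links and noise terms beyond segment $l+1$ vanish. All product factors with $j'>l$ equal $1$. The first link of segment $l+1$ and its noise term add up to
$$\Psi(s_{l\ell})\big(2+\langle v_{t_{l+1}}(\hat\theta_{l+1}),z_{t_{l+1}}\rangle\big).$$
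So on (13) the sample loss equals an expression that involves only the data of segments $1,\dots,l$, this client's matrices in segment $l+1$, and $\hat\theta_{l+1}$.

Answer all queries from these expressions in an auxiliary run. Since $l+1\le P_r$, the first $r$ rounds involve only segments $1,\dots,P_r$. The data of different segments are independent.

For one client, conditional on $\theta_j$ and averaged over the $u_t$, the matrices in segment $j$ are independent and uniformly distributed. They are therefore independent of $\theta_j$.

Hence a query at level $l$, together with these matrices, depends on $\theta_{l+1}$ only through at most $k-1$ informative observations. Apply Lemma 4 to the last $d_0$ coordinates of $z_{(l+1)\ell}$. Except with probability $e^{-d_0/8192}$,
$$s_{(l+1)\ell}\le\tfrac1{64}+\tfrac1{32}<\tfrac1{16}.$$
For $t>(l+1)\ell$, the matrix $V_t$ is uniform and independent of the query, so $\mathbb E\|z_t\|^2\le(1+d_0)/D$.

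Choose $d_0$ large, and then $D$. With probability arbitrarily close to one, all queries satisfy (13), and the two runs coincide. The auxiliary output is independent of $u_{N_0}$, so it fails as in Lemma 6.

Consequently $\Pr(P_T<J)\le1/4$ for $T=T^*_{\rm pop}$. By (10), $\mathbb EP_T\le4T$. Thus $T\ge3J/16\gtrsim N/\log(2h)$, which completes the proof of Theorem 3. ∎
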